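# Rotation and chaos of the meta-learned representation for correlated teachers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing teacher-student analyses of first-order meta-learning describe a representation that eventually comes to rest. We ask whether it must do so when the hidden units of the teacher are correlated. We study the order-parameter equations of first-order ANIL for two-layer erf networks, which describe large input dimension and many training examples per task. Throughout, the ratio of the outer learning rate to the validation size is sufficiently small. For a large inner learning rate and a teacher with a spectral gap, the equations reduce to an explicit flow of orthonormal frames. In this regime, two student units lock if a chirality of the teacher is below a pinning strength, and rotate forever if it is above. Stable rotation also occurs when student and teacher both have three units. For every inner learning rate, some four-unit teachers make a two-unit student rotate. Finally, with a large inner learning rate and a suitable teacher wider than the student, any smooth flow on a closed manifold is reproduced to any $C^1$ accuracy on an attracting invariant manifold. Six student units suffice for the Lorenz system.

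## I. INTRODUCTION

Gradient-based meta-learning trains a model so that a few gradient steps adapt it to a new task [1]. Much of its success is attributed to a representation shared among tasks, and the almost-no-inner-loop (ANIL) algorithm accordingly adapts only the last layer [2]. Its first-order version, FO-ANIL, also ignores the dependence of the adapted layer on the representation. For two-layer linear networks, this simplification is provably compatible with learning the shared subspace [3, 4].

Wang, Yip, and Li [5] carried the analysis to nonlinear networks, using the order-parameter method of on-line learning [6]. In their numerical solutions, the student units leave a symmetric plateau and specialize to the teacher units. Their equations allow any teacher, but their case studies use orthogonal or nearly orthogonal units. Since FO-ANIL does not descend the meta-generalization error, a basic question remains: for a general teacher, does the representation settle down at all?

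Related phenomena are known elsewhere. First-order meta-learning can converge to a biased point [7]. Federated averaging can have periodic orbits for specially designed client losses [8], and oscillations have been observed in Hebbian learning with crosstalk [9]. Representations can diffuse because of sampling noise [10], and learning in matrix games can emulate arbitrary flows [11]. In our problem the inputs, loss, activation, and distribution of task vectors are all fixed as in Ref. [5]. Apart from the widths and learning rates, the only freedom is the overlap matrix of the teacher.

In this work, we show that this freedom is enough to prevent convergence, even for an arbitrarily small outer learning rate. For a large inner learning rate, the student is nearly linear and follows Oja's subspace flow, which leaves the basis of the learned subspace undetermined. That a nonlinearity can select this basis is familiar from nonlinear principal component analysis [12]. We compute the selecting force for FO-ANIL and find that it contains a torque, which can drive a permanent rotation. We then show that suitable wide teachers produce arbitrary dynamics, following the general strategy of realizing vector fields through quadratic systems [13].

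Section II states the model and Sec. III derives the flow of frames. The results are presented in Sec. IV and discussed in Sec. V. The longer proofs are in the appendices.

## II. THE MODEL AND ITS ORDER-PARAMETER EQUATIONS

Let $g(x)=\operatorname{erf}(x/\sqrt2)$. A task labels a standard Gaussian input $\xi\in\mathbb R^N$ by $M^{-1/2}\sum_m u_m g(B_m\cdot\xi)$, where $u\in\mathbb R^M$ is standard Gaussian and is redrawn for each task. The student outputs $K^{-1/2}\sum_k w_k g(J_k\cdot\xi)$. For each task, FO-ANIL takes one gradient step of size $\eta_w$ from $w=0$ on the squared loss of $P$ examples. With $w$ frozen, it then updates $J$ by a step of size $\eta_J/N$ on $V$ fresh examples.

The order parameters are $Q_{kl}=J_k\cdot J_l$, $R_{km}=J_k\cdot B_m$, and $T_{mn}=B_m\cdot B_n$. Define
$$a_k=\frac{J_k}{\sqrt{1+Q_{kk}}},\qquad b_m=\frac{B_m}{\sqrt{1+T_{mm}}},\qquad f(J_k,B_m)=\frac2\pi\arcsin(a_k\cdot b_m).$$
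Let $\alpha$ be the number of tasks divided by $N$. For large $N$ and $P$, the equations of Ref. [5] are
$$\frac{dR_{kn}}{d\alpha}=\eta_J\,U_k\cdot B_n,\qquad \frac{dQ_{kl}}{d\alpha}=\eta_J(U_k\cdot J_l+U_l\cdot J_k)+\frac{\eta_J^2}{V}H_{kl},\tag{1}$$
$$U_k=\frac{\eta_w}{KM}\sum_m f(J_k,B_m)\Big[\nabla f(J_k,B_m)-\frac{\eta_w}{K}\sum_i f(J_i,B_m)\nabla f(J_k,J_i)\Big],$$
where $\nabla$ acts on the first argument. (We use the form in the regularization appendix of Ref. [5], without noise or penalty, because the main-text version has a few misprinted indices.) The matrix $H$ is built from the Gaussian integrals of Ref. [6]. We only need that it is positive semidefinite at physical states and smooth near them. All our theorems concern Eq. (1).

After rescaling time by $\eta_J$, the last term has coefficient $\zeta=\eta_J/V$. We also set
$$\delta=\frac{\pi K}{2\eta_w},\qquad \sigma=\frac{2\eta_J\alpha}{\pi M},\qquad s=\frac{\sigma}{\delta},$$
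$$\Psi(a,a')=\sum_m\arcsin(a\cdot b_m)\arcsin(a'\cdot b_m),\qquad E(a)=\Psi(a,a).$$
For $\zeta=0$, Eq. (1) describes the overlaps of the flow
$$\frac{dJ_k}{ds}=D_k\Big[\frac12\nabla E(a_k)-\frac1\delta\sum_i\frac{\Psi(a_k,a_i)\,a_i}{\sqrt{1-(a_k\cdot a_i)^2}}\Big],\qquad \frac{da_k}{ds}=D_k\frac{dJ_k}{ds},\tag{2}$$
where $D_k=\partial a_k/\partial J_k=\sqrt{1-|a_k|^2}\,(I-a_ka_k^\top)$.

As coordinates, we use the projections of the student vectors on a subspace $\mathcal E$ containing the teacher vectors, together with the Gram matrix $\Pi$ of their components orthogonal to $\mathcal E$. These are equivalent to $(Q,R)$ when the teacher spans $\mathcal E$. The physical region $\Pi\succeq0$ is forward invariant, and $\Pi=0$ is invariant when $\zeta=0$.

The phrase "for large $\eta_w$ and small $\zeta$" means that $\eta_w$ exceeds a threshold depending on the teacher, and that $\zeta\ge0$ is below a threshold depending also on $\eta_w$. In limits, $\zeta\to0$ is taken first. Any fixed $V$ is allowed if $\eta_J$ is small enough.

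## III. SLOW-MANIFOLD ANALYSIS

### A. Invariant manifolds

We call a closed invariant manifold *normally attracting* if it is $k$-normally hyperbolic, with $k\ge2$, and has no unstable normal directions. An exponentially stable periodic orbit is an example. We use two standard theorems.

**(F1) Persistence [14].** Such a manifold survives $C^k$-small perturbations of the vector field as a $C^k$-close, normally attracting manifold. It attracts nearby orbits with asymptotic phase and keeps any prescribed compact subset of its basin. The new manifold is the limit of forward images of the old one, so in our setting it stays in the physical region.

**(F2) Slow manifolds [15].** Let $G_\tau=G_0+\tau G_1+O(\tau^2)$ be a smooth family of vector fields. Let $S$ be a manifold of zeros of $G_0$, along which $DG_0$ has $\operatorname{codim}S$ eigenvalues with negative real part. Let $\bar G$ be the projection of $G_1$ on the tangent space of $S$ along the range of $DG_0$. Fix $k$ and a compact part of $S$. For small $\tau>0$, there is an attracting, locally invariant graph over this part, which is $C^k$ also in $\tau$. The field on it is $\tau\bar G+O(\tau^2)$ in $C^k$. At fixed $\tau$, the graph survives $C^k$-small perturbations.

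Directions transverse to this graph contract at a rate of order one, while the rates within it are $O(\tau)$. By (F1), every normally attracting manifold of $\bar G$ therefore gives one of $G_\tau$. The field on it, divided by $\tau$, converges in $C^1$ to the original field.

### B. The flow of frames

The teacher will enter through
$$\Sigma=\sum_m b_mb_m^\top,\qquad \Phi(z)=\frac14\sum_m(b_m\cdot z)^4 .$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, continued by zeros. When $\lambda_K>\lambda_{K+1}$, we identify the span of the top $K$ eigenvectors with $\mathbb R^K$. For $Z\in O(K)$ with columns $z_k$, we define the *frame flow*
$$\frac{dZ}{d\sigma}=AZ,\qquad A_{ij}=c_{ij}X_{ij}-c_{ji}X_{ji},\qquad c_{ij}=\frac{3\lambda_i+\lambda_j}{6(\lambda_i+\lambda_j)},\qquad X=\sum_k\nabla\Phi(z_k)z_k^\top,\tag{3}$$
with $\Phi$ restricted to $\mathbb R^K$. If all $\lambda_i$ are equal, this is a gradient flow of $\sum_k\Phi(z_k)$. All the effects below come from $c_{ij}\ne c_{ji}$.

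**Theorem 1.** *Suppose $\lambda_K>\lambda_{K+1}$, and use the scaled variables $z_k=a_k/\sqrt\delta$. The following hold for large $\eta_w$ and small $\zeta$.*

*(a) Equation (1) has a normally attracting manifold that is a graph over $O(K)$. In the limit, the graph tends to $O(K)$ and the field on it tends to Eq. (3) in $C^2$. Every normally attracting manifold of Eq. (3) gives one of Eq. (1).*

*(b) Let $\mathcal C$ be a compact set of scaled initial conditions for which the projections of $z_1,\dots,z_K$ on $\mathbb R^K$ are linearly independent. Then $\mathcal C$ lies in the basin of this manifold, with thresholds depending on $\mathcal C$.*

*(c) For $\zeta=0$, the meta-generalization error on the manifold is*
$$\epsilon_g^{\rm meta}=\frac1{\pi M}\Big[\sum_m\arcsin|b_m|^2-\sum_{i\le K}\lambda_i-\frac{4\delta}3\sum_k\Phi(z_k)\Big]+O(\delta^2).\tag{4}$$

*Proof of (a).* Take $\zeta=0$ and let $Z=(z_1,\dots,z_K)$. In the scaled variables, Eq. (2) is analytic in $\delta$ near zero. Using $\arcsin x=x+x^3/6+\cdots$, we obtain
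$$\frac{dz_k}{ds}=[I+O(\delta)]\Big\{(I-ZZ^\top)\Sigma z_k+\delta\Big[\frac23\nabla\Phi(z_k)-\frac16\sum_i\big(\nabla\Phi(z_k)\cdot z_i+\nabla\Phi(z_i)\cdot z_k\big)z_i\Big]+O(\delta^2)\Big\}.\tag{5}$$
At $\delta=0$ this is Oja's flow [12, 16]. Split the part of $Z$ in $\mathcal E$ into a top block $Z_1\in\mathbb R^{K\times K}$ and the remainder $Z_2$, and split $\Sigma$ accordingly. The set $S=\{Z_1\in O(K),\ Z_2=0,\ \Pi=0\}$ consists of fixed points. Writing $Z_1=(I+\Theta)O$ with $O\in O(K)$, and $\Sigma_O=O^\top\Sigma_1O$, the linearization is
$$\Theta'=-(\Theta+\Theta^\top)\Sigma_1,\qquad Z_2'=\Sigma_2Z_2-Z_2\Sigma_O,\qquad \Pi'=-\Sigma_O\Pi-\Pi\Sigma_O .$$
Its kernel is the tangent space of $S$, given by antisymmetric $\Theta$. The other eigenvalues are $-(\lambda_i+\lambda_j)$ with $i,j\le K$, and $\lambda_j-\lambda_i$ with $i\le K<j$. They are negative, so (F2) applies.

On $S$, the top block of the order-$\delta$ term of Eq. (5) is $WZ_1$, where $W=\frac12X-\frac16X^\top$. The $\Theta$ part of the range of the linearization consists of symmetric matrices multiplied on the right by $\Sigma_1$. The map $\Theta\mapsto\Sigma_1\Theta-\Theta^\top\Sigma_1$ annihilates these matrices. The projection $A$ of $W$ on the antisymmetric matrices therefore solves
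$$\Sigma_1A+A\Sigma_1=\Sigma_1W-W^\top\Sigma_1 .\tag{6}$$
In the eigenbasis, this is Eq. (3). Small $\zeta>0$ is covered by (F1). ∎

Parts (b) and (c) are proved in Appendix A. The initial scale $|J_k|\sim\eta_w^{-1/2}$ in (b) is the one used in the linear theory [3, 4]. Equation (6) shows that the frame flow depends continuously on $T$ as long as the gap stays open. Equation (4) shows that the error has a finite limit as $\eta_w\to\infty$, in line with the observation in Ref. [5] that a large $\eta_w$ does little harm.

## IV. RESULTS

### A. Locking and rotation of two hidden units

Let $K=2$ and identify the top eigenplane with $\mathbb C$. In this subsection, $b_m\in\mathbb C$ denotes the projection of the teacher vector on that plane. Define
$$\Delta=\frac{\sum_m b_m^2}{\sum_m|b_m|^2},\qquad \mu_2=\sum_m|b_m|^2b_m^2,\qquad \mu_4=\sum_m b_m^4,$$
$$\chi=3\operatorname{Im}(\bar\Delta\mu_2),\qquad \Gamma=2\mu_4+\Delta\mu_2 .$$
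We call $\chi$ the *chirality*, because it is invariant under rotations and changes sign under reflections. It is nonzero exactly when $\sum_m b_mb_m^\top$ and $\sum_m|b_m|^2b_mb_m^\top$ have no common principal axes. We call $|\Gamma|$ the *pinning strength*.

**Theorem 2.** *Let $K=2$ and $\lambda_2>\lambda_3$, and let $\mathcal C$ be as in Theorem 1(b). The following hold for large $\eta_w$ and small $\zeta$.*

*(a) If $|\chi|<|\Gamma|$, every solution starting in $\mathcal C$ converges to a fixed point.*

*(b) If $|\chi|>|\Gamma|$, every solution starting in $\mathcal C$ converges to one of two exponentially stable periodic orbits, which are related by $J_2\to-J_2$. Both units make a full turn in each period. In the limit, the period in $\alpha$ is asymptotic to*
$$\frac{24\pi^2M}{\eta_J\sqrt{\chi^2-|\Gamma|^2}}.\tag{7}$$

*Proof.* Write $z_1=e^{i\theta}$ and $z_2=\pm ie^{i\theta}$. Then $X=\sum_m b_mh_m^\top$, where
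$$h_m=\sum_k(b_m\cdot z_k)^3z_k=\tfrac34|b_m|^2b_m+\tfrac14\bar b_m^3e^{4i\theta}.\tag{8}$$
Here we used $\cos^3x+i\sin^3x=\frac34e^{ix}+\frac14e^{-3ix}$. In the eigenbasis, $\Delta=(\lambda_1-\lambda_2)/(\lambda_1+\lambda_2)$, so that $c_{12}=\frac13+\frac\Delta6$ and $c_{21}=\frac13-\frac\Delta6$. Also,
$$X_{12}-X_{21}=\operatorname{Im}\sum_m\bar b_mh_m,\qquad X_{12}+X_{21}=\operatorname{Im}\sum_m b_mh_m .$$
Since $d\theta/d\sigma=A_{21}$, we find
$$24\frac{d\theta}{d\sigma}=-\chi-\operatorname{Im}\big(\bar\Gamma e^{4i\theta}\big).\tag{9}$$
This is Adler's phase-locking equation [17]. For $|\chi|<|\Gamma|$, the right-hand side has zeros, all of them simple. For $|\chi|>|\Gamma|$, it has none, and a full turn takes $\sigma=48\pi/\sqrt{\chi^2-|\Gamma|^2}$. Both properties are stable under $C^1$ perturbations. Theorem 1 and the asymptotic phase in (F1) complete the proof. ∎

An orthogonal teacher has $b_1=\sqrt{\lambda_1}$ and $b_2=i\sqrt{\lambda_2}$, so $\chi=0$ and $\Gamma>0$. The stable solutions of Eq. (9) are then the specialized states $\theta\in\frac\pi2\mathbb Z$.

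A small correlated teacher behaves differently. Take $M=3$ and, as vectors in $\mathbb R^3$,
$$b_1=\kappa(6,0,0),\qquad b_2=\kappa(3,4,\nu),\qquad b_3=\kappa(3,4,-\nu),\tag{10}$$
with $0<\kappa<1/6$ and $\nu^2<8$. The first two coordinates span the top eigenplane. Omitting powers of $\kappa$, the projections give
$$\sum_m|b_m|^2=86,\qquad \sum_m b_m^2=22+48i,\qquad \mu_2=946+1200i,\qquad \mu_4=242-672i,$$
$$86\chi=-57024,\qquad 86\Gamma=4836-43776i .$$
Thus $|\chi|>|\Gamma|$, and the same holds for all nearby teachers.

The case $\nu=0$ is instructive. There $B_2=B_3$, so two student units could represent every task exactly. Yet in the limit, each student unit passes through perfect alignment with each teacher unit and moves on. By Eq. (4), the error varies only by $O(1/\eta_w)$ along the cycle, whereas the period (7) stays finite. A nearly flat learning curve can therefore hide a complete turnover of the representation.

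The sizes in this example are minimal in the following sense.

- *One student unit never cycles when $\zeta=0$, for any $\eta_w$.* Where $E>0$, the bracket in Eq. (2) equals $E\,\nabla[\frac12\log E-\frac1{2\delta}\arcsin|a|^2]$, which gives a strict Lyapunov function. Points with $E=0$ are fixed.

- *Two teacher units never satisfy $|\chi|>|\Gamma|$.* In the eigenbasis, write $b_1^2=x_1+iy$ and $b_2^2=x_2-iy$. Then $|b_1|^2-|b_2|^2=\Delta(x_1-x_2)$. Hence $\chi=3\Delta^2y(x_1-x_2)$ and $\operatorname{Im}\Gamma=(4+\Delta^2)y(x_1-x_2)$, so $|\chi|\le\frac35|\Gamma|$.

The first-order approximation is also essential. At $\zeta=0$, exact ANIL is the gradient flow of $\epsilon_g^{\rm meta}$ and has no periodic orbits.

### B. A student as wide as its teacher

Rotation also occurs for the widths $K=M=3$ used in the main case study of Ref. [5].

**Theorem 3.** *Let $K=M=3$. There is a nonempty open set of positive definite matrices $T$ for which Eq. (1) has an exponentially stable periodic orbit, for large $\eta_w$ and small $\zeta$.*

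*Proof.* Consider the teacher (10). Its frame flow on $O(3)$ is smooth in $\nu$ at $\nu=0$, since $\lambda_i+\lambda_j>0$ for $i\ne j$. At $\nu=0$, each circle of frames with $z_3=e_3$ is a periodic orbit governed by Eq. (9). We show that it is stable.

Let $u\in\mathbb R^2$ be the planar part of $z_3$, and let hats denote upper $2\times2$ blocks. Orthogonality gives $Z_{3k}=-u\cdot z_k+O(|u|^2)$ for $k=1,2$. For $i=1,2$, we therefore have
$$X_{i3}=-(\hat Xu)_i+O(|u|^2),\qquad X_{3i}=0,\qquad c_{i3}=\tfrac12 .$$
The linearized equation is $du/d\sigma=\hat Au-\frac12\hat Xu$, so $d|u|^2/d\sigma=-u^\top\hat Xu$. For $|u|=1$, Eq. (8) gives
$$2u^\top\hat Xu=\operatorname{Re}\sum_m(\bar b_mh_m+\bar u^2b_mh_m)\ \ge\ \tfrac34\sum_m|b_m|^4-\tfrac14|\mu_4|-|\mu_2| .$$
In units of $\kappa^4$, the right-hand side exceeds $1909.5-179-1529>0$. The orbit is thus exponentially stable.

It persists for small $\nu\ne0$, where $T$ is positive definite, and then for all nearby $T$. Theorem 1(a) applies to each such teacher. ∎

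### C. The role of the inner learning rate

A large inner learning rate makes the analysis simple, but it is not necessary for rotation.

**Theorem 4.** *Let $K=2$ and $M=4$. For every $\eta_w>0$, there is a nonempty open set of positive definite matrices $T$ for which Eq. (1) has an exponentially stable periodic orbit when $\zeta$ is sufficiently small.*

The proof is given in Appendix B. It uses weak teachers and keeps the nonlinearity of the student exactly. To leading order, the angular velocity is proportional to
$$q(1-q)(3-2q^2),\qquad q=\frac{\delta}{\sqrt{1+\delta^2}},$$
and this factor does not vanish for any $\eta_w$.

### D. Arbitrary dynamics

With more units, every smooth flow can be approximated.

**Theorem 5.** *Let $\beta>0$.*

*(a) Let $F$ be a smooth vector field on a closed manifold $\mathcal N$. There are widths $K<M$ and a nonempty open set of positive definite matrices $T$ with the following property. For large $\eta_w$ and small $\zeta$, Eq. (1) has a normally attracting manifold $C^2$-diffeomorphic to $\mathcal N$. After a constant rescaling of time, the field on it is within $\beta$ of $F$ in $C^1$.*

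*(b) If $F$ is the Lorenz field on a ball in $\mathbb R^3$, the same holds with $K=6$, the manifold being attracting and locally invariant.*

The proof is given in Appendix C. Every structurally stable flow on a closed manifold therefore occurs in FO-ANIL, up to orbital equivalence. So does the Lorenz attractor, which exists and is robust at the classical parameters [18].

## V. CONCLUSION

The representation learned by FO-ANIL need not converge. For a large inner learning rate, its long-time behavior is governed by the frame flow (3), in which the anisotropy of the teacher turns a gradient into a force with circulation. For two units, the outcome is decided by comparing the chirality with the pinning strength, apart from the borderline case of equality. For suitable wider networks, any smooth flow can be approximated. These effects persist as the outer learning rate tends to zero, so they are caused neither by large outer steps nor by sampling noise.

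Our thresholds on $\eta_w$ and $\zeta$ are not explicit. The teachers we find form open sets, but we do not claim that they are typical. Theorems 3–5 give attractors without estimating their basins, and the teachers in Theorem 5 are wider than the students. It would be interesting to know whether chaos occurs with $K\ge M$, and how the criterion $|\chi|>|\Gamma|$ changes with only a few examples per task.

## REFERENCES

[1] C. Finn, P. Abbeel, and S. Levine, Model-agnostic meta-learning for fast adaptation of deep networks, ICML (2017).

[2] A. Raghu, M. Raghu, S. Bengio, and O. Vinyals, Rapid learning or feature reuse? Towards understanding the effectiveness of MAML, ICLR (2020).

[3] L. Collins, A. Mokhtari, S. Oh, and S. Shakkottai, MAML and ANIL provably learn representations, arXiv:2202.03483.

[4] O. K. Yüksel, E. Boursier, and N. Flammarion, First-order ANIL provably learns representations despite overparametrization, arXiv:2303.01335.

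[5] H. Wang, C. T. Yip, and B. Li, Dynamics of meta-learning representation in the teacher-student scenario, arXiv:2408.12545.

[6] D. Saad and S. A. Solla, Phys. Rev. E **52**, 4225 (1995).

[7] A. Fallah, A. Mokhtari, and A. Ozdaglar, On the convergence theory of gradient-based model-agnostic meta-learning algorithms, arXiv:1908.10400.

[8] Z. Charles and K. Rush, Iterated vector fields and conservatism, with applications to federated learning, arXiv:2109.03973.

[9] K. J. A. Cox and P. R. Adams, Hebbian crosstalk prevents nonlinear unsupervised learning, arXiv:0802.2967.

[10] F. Pashakhanloo and A. Koulakov, Stochastic gradient descent-induced drift of representation in a two-layer neural network, arXiv:2302.02563.

[11] G. P. Andrade, R. Frongillo, and G. Piliouras, Learning in matrix games can be arbitrarily complex, arXiv:2103.03405.

[12] E. Oja, Int. J. Neural Syst. **1**, 61 (1989); Neurocomputing **17**, 25 (1997).

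[13] P. Poláčik, J. Differential Equations **89**, 244 (1991); S. A. Vakulenko, Adv. Differential Equations **5**, 1139 (2000).

[14] N. Fenichel, Indiana Univ. Math. J. **21**, 193 (1971); M. W. Hirsch, C. C. Pugh, and M. Shub, *Invariant Manifolds* (Springer, 1977).

[15] N. Fenichel, J. Differential Equations **31**, 53 (1979).

[16] W.-Y. Yan, U. Helmke, and J. B. Moore, IEEE Trans. Neural Netw. **5**, 674 (1994).

[17] R. Adler, Proc. IRE **34**, 351 (1946).

[18] W. Tucker, Found. Comput. Math. **2**, 53 (2002).

## Appendix A: Basin of Attraction and Meta-generalization Error

*Proof of Theorem 1(b).* Let $Y$ be the part of $Z$ in $\mathcal E$. At $\delta=0$, the matrix $C=YY^\top$ obeys the Riccati equation $C'=\Sigma C+C\Sigma-2C\Sigma C$ [16]. Its solution is
$$C=e^{\Sigma s}Y_0\big[I+Y_0^\top(e^{2\Sigma s}-I)Y_0\big]^{-1}Y_0^\top e^{\Sigma s}.$$
If $Z_1(0)$ is invertible, write $e^{\Sigma s}Y_0=\binom{I}{\Xi}G$ with $G=e^{\Sigma_1s}Z_1(0)$. Then $G^{-1}\to0$, and the spectral gap gives $\Xi\to0$. Hence
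$$C=\tbinom I\Xi\big[I+\Xi^\top\Xi+G^{-\top}(I-Y_0^\top Y_0)G^{-1}\big]^{-1}\tbinom I\Xi^{\!\top}$$
tends to the projector on $\mathbb R^K$. Eventually $Y^\top\Sigma Y\succeq\frac12\lambda_KI$, and the equation $\Pi'=-Y^\top\Sigma Y\,\Pi-\Pi\,Y^\top\Sigma Y$ gives $\Pi\to0$. Thus $\mathcal C$ lies in the basin of $S$, and (F1) applies. ∎

*Proof of Theorem 1(c).* The error computed in Ref. [5] is
$$\pi M\epsilon_g^{\rm meta}=\sum_m\arcsin|b_m|^2-\frac2\delta\sum_kE(a_k)+\frac1{\delta^2}\sum_{k,l}\Psi(a_k,a_l)\arcsin(a_k\cdot a_l).$$
For $\zeta=0$, the manifold lies in $\Pi=0$, within $O(\delta)$ of $S$. At order $\delta^0$, the last two terms sum to
$$-2\operatorname{tr}(Y^\top\Sigma Y)+\operatorname{tr}(Y^\top\Sigma Y\,Y^\top Y).$$
This function is stationary on $S$, with value $-\sum_{i\le K}\lambda_i$. At order $\delta$, the two terms contribute $(-\frac83+\frac43)\sum_k\Phi(z_k)$ on $S$. ∎

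## Appendix B: Rotation at an Arbitrary Inner Learning Rate

We prove Theorem 4. Fix $\delta>0$, set $\zeta=0$, and identify a plane in $\mathcal E=\mathbb R^4$ with $\mathbb C$.

### 1. The teacher

Let $p^0$ be the positive multiple of $(1,\,1,\,-1+i\sqrt2,\,-1-i\sqrt2)$ with $\sum_m|p_m^0|=2$. Then $\sum_m p_m^0=\sum_m(p_m^0)^2=0$, while $\mu=\sum_m|p_m^0|p_m^0$ is real and nonzero.

The map $p\mapsto(\sum|p_m|,\sum p_m,\sum p_m^2)$ is a submersion at $p^0$. Indeed, the last two components have complex rank two, and scaling $p^0$ changes only the first. For any $\gamma\in\mathbb C$, there is thus a smooth curve $p(\tau)$ through $p^0$ on which this map equals $(2,\,2i\tau,\,\gamma\tau)$.

Take $b_m=\sqrt{\tau p_m(\tau)}$, and divide $\Psi$ and $E$ by $\tau$, which only rescales time. The resulting family of equations is smooth at $\tau=0$. For $a=\sqrt q\,e^{i\theta}$, we have
$$E=q+\tau(qd+q^2t)+\tau^2E_2+O(\tau^3),\qquad d=\sin2\theta,\qquad t=t_0+\tilde t,\qquad \tilde t=\tfrac\mu6\cos2\theta,$$
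where $t_0$ is a constant. The function $E_2$ contains only the harmonics $0,2,4,6$ in $\theta$. Its fourth harmonic is $\frac{q^2}{24}\operatorname{Re}(\bar\gamma e^{4i\theta})$ plus a term independent of $\gamma$.

### 2. The invariant circle

Write $a_k=\sqrt{q_k}\,e^{i\theta_k}$, with $\theta_1=\theta$ and $\theta_2=\theta+\frac\pi2+\phi$. Put $\Lambda=\Psi(a_1,a_2)/\big(\delta\sqrt{1-(a_1\cdot a_2)^2}\big)$. In the plane, Eq. (2) reads
$$\dot q_k=2(1-q_k)^3\Big[q_k\partial_qE(a_k)-\frac{q_kE(a_k)}{\delta\sqrt{1-q_k^2}}-\Lambda\,a_1\cdot a_2\Big],\tag{B1}$$
$$Q_{11}\dot\theta_1=\tfrac12\partial_\theta E(a_1)-\Lambda\,a_1\times a_2,\qquad Q_{22}\dot\theta_2=\tfrac12\partial_\theta E(a_2)+\Lambda\,a_1\times a_2,\tag{B2}$$
where $Q_{kk}=q_k/(1-q_k)$.

From now on, let $q=\delta/\sqrt{1+\delta^2}$ and $v=\sqrt{1-q^2}=q/\delta$. At $\tau=0$, the circle $q_1=q_2=q$, $\phi=0$ consists of fixed points. The linearized rates are $-2(1-q)^3/v^2$ for each $q_k$, and $-2v(1-q)$ for $\phi$. Components of $J_k$ orthogonal to the plane decay at rate $1-q$.

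By (F2), for small $\tau$ there is an attracting invariant circle in the plane, of the form
$$q_k=q+\tau q_k^{(1)}(\theta)+O(\tau^2),\qquad \phi=\tau\phi^{(1)}(\theta)+O(\tau^2).$$

### 3. The angular velocity

The functions $d$ and $\tilde t$ change sign under $\theta\to\theta+\frac\pi2$. Adding the two equations (B2) therefore shows that $\dot\theta=O(\tau^2)$ on the circle. It follows that $\dot q_k$ and $\dot\phi$ are $O(\tau^3)$.

At order $\tau$, Eq. (B1) gives $q_k^{(1)}=q^2v^2\,t(\theta_k)$. With primes denoting derivatives in $\theta$, the expansion of $\Psi$ gives
$$\Psi(a_1,a_2)=\tau q\big[-\phi^{(1)}+\tfrac12d'+\tfrac q4t'\big]+O(\tau^2).$$
The first equation (B2) requires $v\Psi(a_1,a_2)=\frac\tau2(qd'+q^2t')+O(\tau^2)$, so
$$\phi^{(1)}=\frac{d'}2+\frac{qt'}4-\frac{d'+qt'}{2v}.$$
Adding the equations (B2) at order $\tau^2$, we obtain
$$\frac{4q}{1-q}\dot\theta=\tau^2\Big\{2q^2v^2\,\tilde t\,(d'+2qt')+4q(d+q\tilde t)\phi^{(1)}+E_2'(q,\theta)+E_2'(q,\theta+\tfrac\pi2)\Big\}+O(\tau^3).$$

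The expression in braces is a constant plus a fourth harmonic. The parameter $\gamma$ enters only through $E_2$, and we choose it to cancel that harmonic. The averages over $\theta$ are $\langle\tilde t\,d'\rangle=-\langle d\,t'\rangle=\mu/6$, so the constant is $\frac\mu6q^2(2v^2+1)$. Therefore
$$\dot\theta=\frac{\tau^2\mu}{24}\,q(1-q)(3-2q^2)+O(\tau^3),$$
which is nonzero for small $\tau>0$. As $\delta\to0$, this agrees with Eq. (9).

The circle is thus an exponentially stable periodic orbit. By (F1), it persists for small $\zeta$ and for all nearby teachers in $\mathbb R^4$. The linearly independent ones give an open set of positive definite $T$. ∎

## Appendix C: Realization of Vector Fields

We prove Theorem 5 through three reductions. Call a vector field on $\mathbb R^L$ *admissible* if
$$F_j(x)=d_jx_j+F_j^\circ(x),$$
where $F_j^\circ$ is a polynomial of degree at most two that contains neither $x_j$ nor the square of any variable. The Lorenz field is admissible with $L=3$.

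### 1. From a general field to an admissible field

Embed $\mathcal N$ in a Euclidean space, extend $F$ smoothly, and subtract a large multiple of the gradient of the squared distance to $\mathcal N$. This makes $\mathcal N$ normally attracting. By (F1), we may replace the extended field by a polynomial field that is $C^2$-close to it near $\mathcal N$.

For each nonconstant monomial $x_{j_1}\cdots x_{j_r}$ of this polynomial field, introduce new variables obeying
$$\dot y_1=x_{j_1}-y_1,\qquad \dot y_l=y_{l-1}x_{j_l}-y_l\quad(2\le l\le r).$$
Let $\dot x$ be $\tau$ times the polynomial field, with each such monomial replaced by its variable $y_r$. The enlarged system is admissible.

At $\tau=0$, its fixed points are $y_l=x_{j_1}\cdots x_{j_l}$, and all transverse eigenvalues equal $-1$. The reduced field in (F2) is the polynomial field. For small $\tau$, the admissible system therefore has a normally attracting copy of $\mathcal N$, on which the field is as close to a positive multiple of $F$ as we wish.

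### 2. From an admissible field to a frame flow

Let $F$ now be admissible on $\mathbb R^L$, and take $K=2L$. In this step, $\Phi$ may be any quartic form, and the $\lambda$'s any positive numbers in any order. Write points of $\mathbb R^{2L}$ as $(y,x)$. Indices $i,i'$ refer to the first $L$ coordinates, and $j,j'$ to the last $L$. We use the chart $Z=e^\Omega$, with $\Omega$ antisymmetric, in which $\dot\Omega=A+O(|\Omega||A|)$.

**The base form.** Start from
$$\Phi_0=\frac L4\sum_iy_i^4+\frac14\sum_jx_j^4+\frac12|x|^2\Big(\sum_iy_i\Big)^2 .$$
At $\Omega=0$, the matrix $X$ is diagonal, so $A=0$. To first order, its off-diagonal entries are
$$X_{ii'}=-L\Omega_{ii'},\qquad X_{jj'}=-\Omega_{jj'},\qquad X_{ji}=0,\qquad X_{ij}=\sum_{i'}\Omega_{i'j}-L\Omega_{ij}.$$
Since $c_{kl}+c_{lk}=\frac23$ for all $k,l$, the linearized frame flow is
$$\dot\Omega_{ii'}=-\tfrac{2L}3\Omega_{ii'},\qquad \dot\Omega_{jj'}=-\tfrac23\Omega_{jj'},\qquad \dot\Omega_{ji}=c_{ij}\Big(\sum_{i'}\Omega_{ji'}-L\Omega_{ji}\Big).\tag{C1}$$
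For each $j$, the last operator is a positive diagonal matrix times a negative semidefinite one. It has a simple zero eigenvalue, with right eigenvector $(1,\dots,1)$ and left eigenvector $(1/c_{ij})_i$. Its other eigenvalues are negative.

The kernel of Eq. (C1) is thus
$$S=\{\Omega_{ji}=x_j,\ \ \Omega_{ii'}=\Omega_{jj'}=0\}\cong\mathbb R^L .$$
Projecting a perturbation $X$ on $S$ along the range gives
$$\omega_j\dot x_j=\sum_i(m_{ij}X_{ji}-X_{ij}),\qquad \omega_j=\sum_i\frac1{c_{ij}},\qquad m_{ij}=\frac{3\lambda_j+\lambda_i}{3\lambda_i+\lambda_j}.\tag{C2}$$

The form $\Phi_0$ is even in $y$, so its flow commutes with conjugation by $\operatorname{diag}(-I,I)$. This conjugation reverses the signs of both $x\in S$ and $\dot\Omega_{ji}$. Hence $\Phi_0$ contributes no quadratic term to the projection.

**The eigenvalues.** We choose the $\lambda$'s so that the matrix $m$ is invertible. Number each group from $1$ to $L$, and take $\lambda_i=\rho^{2i}$ in the first group and $\lambda_j=\rho^{2j+1}$ in the second. As $\rho\to\infty$, $m_{ij}$ tends to $3$ for $j\ge i$ and to $1/3$ for $j<i$. Subtracting consecutive rows shows that the limiting determinant is $3(8/3)^{L-1}$. A large fixed $\rho$ therefore suffices.

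**The perturbation.** Define
$$\psi_i(x)=\sum_j(m^{-1})_{ji}\,\omega_jx_jF_j^\circ(x)+\mathbf 1_{\{i=1\}}\sum_j\frac{\omega_jd_j}{2(m_{1j}+1)}x_j^2 .\tag{C3}$$
Let $\psi_{ir}$ be the homogeneous part of $\psi_i$ of degree $r=1,2,3$, and set
$$\Phi_\tau=\Phi_0+\sum_i\big[y_i\psi_{i3}(x)+\tau y_i^2\psi_{i2}(x)+\tau^2y_i^3\psi_{i1}(x)\big].$$
On $S$, the columns of $Z$ are $z_i=(e_i,x)$ and $z_j=(-x_j\mathbf 1,e_j)$, up to $O(|x|^2)$. Leaving out the powers of $\tau$, the three added forms contribute as follows.

- The form $\sum_iy_i^3\psi_{i1}$ contributes at order zero in $\Omega$, with $X_{ji}=\partial_j\psi_{i1}$ and $X_{ij}=0$.

- The form $\sum_iy_i^2\psi_{i2}$ has zero gradient at every basis vector, so it first contributes at order one. On $S$, it gives $X_{ji}=\partial_j\psi_{i2}(x)$ and $X_{ij}=-2\psi_{i2}(e_j)x_j$.

- By admissibility, each monomial of $\sum_iy_i\psi_{i3}$ contains four distinct variables. Its gradient and Hessian vanish at every basis vector, so it first contributes at order two. On $S$, it gives $X_{ji}=\partial_j\psi_{i3}(x)$ and $X_{ij}=0$ at that order.

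Now replace $\Omega$ by $\tau\Omega$. The frame flow of $\Phi_\tau$ becomes a smooth family $G_0+\tau G_1+O(\tau^2)$, where $G_0$ is the linear field (C1). All three contributions above enter $G_1$. By Eqs. (C2) and (C3), the reduced field is
$$\dot x_j=\frac1{\omega_j}\sum_i\big[m_{ij}\,\partial_j\psi_i(x)+2\psi_{i2}(e_j)x_j\big]=F_j^\circ(x)+d_jx_j=F_j(x).$$
By (F2), for small $\tau$ the frame flow reproduces $F$ on any given ball. It also inherits every normally attracting manifold of $F$.

### 3. From a frame flow to a teacher

Fix $\tau$, and let $\Sigma_*=\operatorname{diag}(\lambda)$ and $\Phi_*=\Phi_\tau$. The frame flow is unchanged by scaling $\Sigma_*$. It is also unchanged by adding a multiple of $|z|^4$ to $\Phi_*$, which adds a multiple of $I$ to $X$. Multiplying $\Phi_*$ by a positive constant rescales time.

Fourth powers of linear forms span the quartic forms. Hence $\Phi_*(z)=\int(e\cdot z)^4\varphi(e)\,de$ for some continuous function $\varphi$ on the unit sphere. Adding a constant makes $\varphi$ positive and changes $\Phi_*$ by a multiple of $|z|^4$. Riemann sums then approximate the resulting form arbitrarily well by $\frac14\sum_m(b_m\cdot z)^4$.

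To adjust the second moment, choose $c$ so large that
$$c\Sigma_*-\sum_mb_mb_m^\top=\sum_{k=1}^K\gamma_k\gamma_k^\top$$
for some vectors $\gamma_k$. Adjoin $n\ge2$ copies of each $\gamma_k/\sqrt n$. The second moment is now exactly $c\Sigma_*$, and the quartic form changes by $O(1/n)$. Scaling all the vectors by a small common factor puts them in the open unit ball, so they define a teacher with $M>K$ units.

Finally, complete the $K\times M$ matrix of these vectors with $M-K$ small, linearly independent rows orthogonal to the existing rows. This makes $T$ positive definite and preserves the gap $\lambda_K>\lambda_{K+1}$. It leaves the frame flow unchanged.

We have obtained an open set of teachers whose frame flows, up to a rescaling of time, are as $C^2$-close as we wish to the flow of step 2. Steps 1 and 2, together with (F1) and Theorem 1(a), prove part (a). For part (b), we omit step 1, take $L=3$, and use the persistence of the graph in (F2). ∎
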